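\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\renewcommand{\thefact}{\Alph{fact}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\MS}{\mathcal{M}_{\mathcal{S}}(\T^{\Z})}
\newcommand{\Etwo}{\mathcal{E}_2}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}

\title{Discrete-time neural networks with correlated Gaussian weights:\\
a short proof of the averaged Large Deviation Principle}
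\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faugeras and MacLaurin established a large deviation principle for the process-level empirical measure of a neural network, under the law averaged over the synaptic weights. In their model time is discrete and the horizon is finite, the firing rate is bounded and continuous, the noise is Gaussian and nondegenerate, and the weights form a stationary Gaussian field with absolutely summable covariance. We give a short proof of their theorem, with the same good rate function (theorem \ref{thmLDP} below). We compare the network with two uncoupled networks, one with weak noise and one with strong noise. The quadratic term in the log-density is positive for the first and negative for the second. Fatou's lemma therefore gives a lower bound from the first and an upper bound from the second, and the two bounds coincide. The only large deviation principle taken as known is the one for i.i.d.\ sequences.

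\bigskip
\noindent\textbf{Résumé}

\begin{center}
\textbf{Réseaux de neurones en temps discret à poids gaussiens corrélés~: une preuve courte du principe de grandes déviations moyenné}
\end{center}

\noindent
Faugeras et MacLaurin ont établi un principe de grandes déviations pour la mesure empirique de niveau processus d'un réseau de neurones, sous la loi moyennée sur les poids. Le temps est discret et l'horizon fini, le taux de décharge est continu borné, le bruit est gaussien non dégénéré, et les poids forment un champ gaussien stationnaire de covariance absolument sommable. Nous en donnons une preuve courte, avec la même bonne fonction de taux, en comparant le réseau à deux réseaux découplés dont les bruits ont des variances différentes.
\end{abstract}

\section*{Version française abrégée}

Sous les hypothèses de la section \ref{secframe}, la loi moyennée du réseau \eqref{eqU} possède une densité de forme gaussienne, dont la moyenne et la covariance dépendent de la mesure empirique (proposition \ref{propRN}). Le spectre de cette covariance reste dans un intervalle fixe $[\sigma^2,\rho]$. Prenons pour référence un réseau découplé dont le bruit est de variance $s$. Le terme quadratique du logarithme de la densité est alors positif si $s<\sigma^2$ et négatif si $s>\rho$. Le lemme de Fatou donne une minoration locale de la densité dans le premier cas et une majoration dans le second (proposition \ref{proptwo}). Or changer $s$ ajoute la même quantité à l'entropie spécifique et à la fonctionnelle limite (lemme \ref{lementropy}). Les deux bornes de grandes déviations sont donc égales, d'où le théorème \ref{thmLDP}.

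\section{Introduction}

\subsection{Neural networks}

The purpose of this note is to give a short and complete proof of the large deviation principle (LDP) announced by Faugeras and MacLaurin in \cite[Theorem 3.1]{FMnote}, for discrete-time networks whose synaptic weights are Gaussian with summable correlations.

Sompolinsky, Crisanti and Sommers \cite{SCS} developed the mean-field description of networks with independent Gaussian weights. Ben Arous and Guionnet \cite{BAG} showed, for spin glass dynamics, that such a description can be justified by an LDP under the averaged law. Moynot and Samuelides \cite{MS} carried out this programme for neural networks in discrete time.

Faugeras and MacLaurin then allowed the weights to be correlated, which requires the process-level empirical measure. Their proof is in \cite{FMfirst,FMlong}. It treats separately the lower bound, exponential tightness, the upper bound on compact sets and the goodness of the rate function. For the upper bound they linearise the log-density around a fixed measure, identify the rate function in an LDP for a stationary Gaussian process (a subject going back to \cite{DVgauss}), and control the linearisation error. Faugeras, MacLaurin and Tanré \cite{FMT} later handled a continuous-time model by exponentially good approximations of the averaged dynamics. That method uses stronger assumptions on the covariance and gives the rate function in variational form.

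The source of difficulty is a quadratic term in the log-density of the network with respect to the uncoupled one. This term is not continuous in the weak topology: among $N$ neurons, a single one of amplitude $\sqrt N$ contributes to it without affecting the limit of the empirical measure. The term is nonnegative, which is the right sign for the lower bound and the wrong sign for the upper bound.

Our observation is that this sign depends on the reference measure, while the candidate rate function does not. If the reference network is noisy enough, the quadratic term is negative, and the upper bound follows by the same argument as the lower bound. The log-density per neuron is then also bounded above, which gives exponential tightness at once. We need no LDP for correlated Gaussian processes and no approximation of the dynamics.

The model, the rate function and the density formula are those of \cite{FMnote}; we rederive the formula. Localising around a given measure is an idea used in \cite{BAG}, and our two one-sided estimates are local forms of the two halves of Varadhan's lemma \cite[Section 4.3]{DZ}. Approximating the square root of a spectral density by trigonometric polynomials is a classical device, used for instance in \cite{DVgauss}. What we add is the use of two reference variances, which we have not seen elsewhere.

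\subsection{Mathematical framework}\label{secframe}

Fix an integer $T\geq1$ and let $\T=\R^{T+1}$ be the space of trajectories $(u_0,\dots,u_T)$. Put $V_n=\{-n,\dots,n\}$ and $N=2n+1$. In the finite network, neuron indices are read modulo $N$, with representatives in $V_n$. The membrane potentials obey
\begin{equation}\label{eqU}
U^j_t=\gamma U^j_{t-1}+\sum_{i\in V_n}J^n_{ji}f(U^i_{t-1})+\theta_j+B^j_{t-1},
\qquad j\in V_n,\quad t=1,\dots,T.
\end{equation}
Here $\gamma\in[0,1)$ and $f:\R\to[0,1]$ is continuous. The families $(U^j_0)$, $(\theta_j)$, $(B^j_t)$ and $(J^n_{ij})$ are independent of one another. The first three are i.i.d., with respective laws $\mu_I$ (arbitrary), $\mathcal N(\bar\theta,\theta^2)$ and $\mathcal N(0,\sigma^2)$, where $\sigma>0$. The weights are jointly Gaussian, with
\[
\E[J^n_{ij}]=\frac{\bar J}{N},\qquad
\cov(J^n_{ij},J^n_{i+k,j+l})=\frac{\Lambda(k,l)}{N},\qquad i,j,k,l\in V_n.
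\]
The function $\Lambda:\Z^2\to\R$ is absolutely summable and of positive type:
\[
\|\Lambda\|_1=\sum_{k,l\in\Z}|\Lambda(k,l)|<\infty,\qquad
\tilde\Lambda(\omega,\varphi)=\sum_{k,l\in\Z}\Lambda(k,l)e^{-\ii(k\omega+l\varphi)}\geq0 .
\]
These assumptions hold throughout. In \cite{FMnote} it is also required that $f$ be an increasing Lipschitz bijection onto $(0,1)$ and that $\sum_{k,l}\Lambda(k,l)>0$. We use neither condition.

Let $Q^{V_n}$ be the law of $(U^j)_{j\in V_n}$, with all the randomness, including the weights, averaged out. Let $\MS$ be the set of probability measures on $\T^\Z$ invariant under the shift $(\mathcal Su)^j=u^{j+1}$. With the product topology on $\T^\Z$ and the topology of weak convergence, $\MS$ is Polish. If $p_n(u)\in\T^\Z$ is the $N$-periodic extension of $u\in\T^{V_n}$, the process-level empirical measure is
\[
\hat\mu_n(u)=\frac1N\sum_{k\in V_n}\delta_{\mathcal S^kp_n(u)}\in\MS .
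\]

To a trajectory $u\in\T$ we attach the vector $v\in\R^T$ given by
\[
v_t=u_t-\gamma u_{t-1}-\bar\theta,\qquad t=1,\dots,T,
\]
and $v^j$ always denotes the vector attached to $u^j$. The map $u\mapsto(u_0,v)$ is an affine bijection. For $s>0$, let $P_s$ be the law on $\T$ under which $(u_0,v)$ has law $\mu_I\otimes\mathcal N(0,s\,\Id)$. It describes an uncoupled neuron whose noise has variance $s$. The reference law of \cite{FMnote} is $P=P_{\sigma^2}$.

\begin{definition}
We set $\Pi^n=Q^{V_n}\circ\hat\mu_n^{-1}$ and $R^n_s=P_s^{\otimes V_n}\circ\hat\mu_n^{-1}$.
\end{definition}

A sequence $(\pi^n)$ of probability measures on a Polish space satisfies the LDP with good rate function $I$ if $I\geq0$, the sets $\{I\leq L\}$, $L<\infty$, are compact, and
\[
\liminf_{n\to\infty}\frac1N\log\pi^n(O)\geq-\inf_O I,\qquad
\limsup_{n\to\infty}\frac1N\log\pi^n(F)\leq-\inf_F I
\]
for all open $O$ and closed $F$. It is exponentially tight if for every $L<\infty$ some compact set $\mathcal K$ satisfies $\limsup_n N^{-1}\log\pi^n(\mathcal K^c)\leq-L$.

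We take two classical facts from large deviation theory. The first is the process-level LDP for i.i.d.\ variables in a Polish space; see \cite{DSZ} or \cite[Chapter 6]{RAS}. Write $\mu^{V_n}$ for the marginal of $\mu$ on $\T^{V_n}$. Write $I^{(2)}(\alpha,\beta)=\int\log\frac{d\alpha}{d\beta}\,d\alpha$ for the relative entropy, which is $+\infty$ unless $\alpha\ll\beta$.

\begin{fact}\label{factiid}
For every $s>0$ and $\mu\in\MS$ the limit
\[
I_s(\mu)=I^{(3)}(\mu,P_s^\Z)=\lim_{n\to\infty}\frac1N I^{(2)}(\mu^{V_n},P_s^{\otimes V_n})
\]
exists in $[0,\infty]$. The sequence $(R^n_s)$ satisfies the LDP with good rate function $I_s$.
\end{fact}

The second is the local form of an LDP. Sufficiency is \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}, and necessity is \cite[Theorem 4.1.18]{DZ} together with \cite[Lemma 2.6]{LS}. Let $O(x,r)$ be the open ball of centre $x$ and radius $r$ for a compatible metric.

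\begin{fact}\label{factlocal}
Let $I$ be a function from a Polish space to $\R\cup\{+\infty\}$. A sequence $(\pi^n)$ of probability measures satisfies the LDP with good rate function $I$ if and only if it is exponentially tight and, at every point $x$,
\begin{equation}\label{eqlocal}
\lim_{r\to0}\liminf_{n\to\infty}\frac1N\log\pi^n(O(x,r))
=\lim_{r\to0}\limsup_{n\to\infty}\frac1N\log\pi^n(O(x,r))=-I(x).
\end{equation}
\end{fact}

\section{The good rate function}

We define a functional $\Gamma^s$ for each reference variance $s$ and compute the density of $Q^{V_n}$ with respect to $P_s^{\otimes V_n}$ (proposition \ref{propRN}). We then show that $\Gamma^s$ locally bounds the log-density from below when $s$ is small, and from above when $s$ is large (proposition \ref{proptwo}).

Vectors carry the Euclidean norm and matrices the operator norm. A star denotes the conjugate transpose, and Hermitian matrices are ordered as quadratic forms. Frequencies $\omega$ belong to the circle $\R/2\pi\Z$. By Herglotz's theorem, a stationary square-integrable sequence $(X^j)$ in $\R^T$, centred or not, has a unique spectral measure $\tilde X$. It takes nonnegative Hermitian values and satisfies
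\[
\E[X^0(X^k)^*]=\frac1{2\pi}\int e^{\ii k\omega}\tilde X(d\omega),\qquad k\in\Z.
\]

For $\mu\in\MS$, $l\in\Z$ and $1\leq t,t'\leq T$, put
\[
c^\mu_t=\bar J\,\E^\mu[f(u^0_{t-1})],\qquad
M^{\mu,l}_{tt'}=\E^\mu[f(u^0_{t-1})f(u^l_{t'-1})].
\]
With $1_T=(1,\dots,1)^*$, define
\begin{equation}\label{eqC}
\tilde K^\mu(\omega)=\theta^2\,1_T1_T^*+\sum_{k,l\in\Z}\Lambda(k,l)M^{\mu,l}e^{-\ii k\omega},
\qquad C^\mu(\omega)=\sigma^2\Id+\tilde K^\mu(\omega).
\end{equation}
Let $C^\mu_{[n]}$ be defined like $C^\mu$, with the sum restricted to $k,l\in V_n$. Finally set
\[
\rho=\sigma^2+T(\theta^2+\|\Lambda\|_1).
\]

\begin{lemma}\label{lemC}
The function $C^\mu$ is continuous, with $\sigma^2\Id\leq C^\mu(\omega)\leq\rho\,\Id$. Moreover $\|C^\mu_{[n]}(\omega)\|\leq\rho$ and $\|c^\mu\|\leq\sqrt T|\bar J|$. If $\mu_n\to\mu$, then $c^{\mu_n}\to c^\mu$, and $C^{\mu_n}_{[n]}\to C^\mu$ uniformly in $\omega$.
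\end{lemma}

\begin{proof}
Continuity and the upper bounds follow from $0\leq f\leq1$, which gives $\|M^{\mu,l}\|\leq T$. Let $\tilde M^\mu$ be the spectral measure of the sequence of vectors $(f(u^j_{t-1}))_{1\leq t\leq T}$. The sum in \eqref{eqC} equals $\frac1{2\pi}\int\tilde\Lambda(\omega,-\varphi)\tilde M^\mu(d\varphi)$, which is nonnegative. This gives the lower bound.

Since $f$ is bounded and continuous, $c^\mu$ and each $M^{\mu,l}$ are continuous in $\mu$. By dominated convergence,
\[
\sup_\omega\|C^{\mu_n}_{[n]}(\omega)-C^\mu(\omega)\|
\leq\sum_{k,l\in\Z}|\Lambda(k,l)|\,\bigl\|\mathbf 1_{\{k,l\in V_n\}}M^{\mu_n,l}-M^{\mu,l}\bigr\|\longrightarrow0.\qedhere
\]
\end{proof}

Let $m(\mu)=\E^\mu\|v^0\|^2$ and $\Etwo=\{\mu\in\MS: m(\mu)<\infty\}$. For $\mu\in\Etwo$, let $\bar v^\mu=\E^\mu[v^0]$ and let $\tilde v^\mu$ be the spectral measure of $(v^j)$. For a continuous function $D$ from the circle to the Hermitian $T\times T$ matrices, put
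\[
q(D,\mu)=\frac1{2\pi}\int\tr\bigl(D(\omega)\,\tilde v^\mu(d\omega)\bigr).
\]
This is linear in $D$, it is nonnegative when $D\geq0$, and $q(\Id,\mu)=m(\mu)$. Hence
\begin{equation}\label{eqqbound}
|q(D,\mu)|\leq m(\mu)\sup_\omega\|D(\omega)\|.
\end{equation}
Only the values of $D$ on the support of $\tilde v^\mu$ matter in these statements.

\begin{lemma}\label{lemFatou}
Suppose that $\mu_n\to\mu$ in $\MS$ and $L=\sup_n m(\mu_n)<\infty$. Then $m(\mu)\leq L$, $\bar v^{\mu_n}\to\bar v^\mu$, and
\[
\liminf_{n\to\infty}q(D,\mu_n)\geq q(D,\mu)\qquad\text{for every continuous }D\geq0.
\]
\end{lemma}

\begin{proof}
We use Fatou's lemma for weak convergence: $\liminf\int h\,d\mu_n\geq\int h\,d\mu$ for continuous $h\geq0$. It gives $m(\mu)\leq L$. The bound on second moments makes $v^0$ uniformly integrable, so the means converge.

Let $\eps>0$. Approximating the continuous function $D^{1/2}$ uniformly, we find a matrix trigonometric polynomial $W(\omega)=\sum_{|k|\leq d}W_ke^{-\ii k\omega}$ with $\sup_\omega\|W^*W-D\|\leq\eps$. By the definition of the spectral measure,
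\[
q(W^*W,\nu)=\E^\nu\Bigl\|\sum_{|k|\leq d}W_kv^k\Bigr\|^2\qquad\text{for all }\nu\in\Etwo .
\]
Fatou's lemma applies to the right-hand side. With \eqref{eqqbound} it gives $\liminf q(D,\mu_n)\geq q(D,\mu)-2L\eps$.
\end{proof}

\begin{definition}
For $s>0$ and $\mu\in\Etwo$, let
\begin{equation}\label{eqGamma}
\begin{split}
\Gamma^s(\mu)={}&-\frac1{4\pi}\int_{-\pi}^{\pi}\log\det\frac{C^\mu(\omega)}{s}\,d\omega
+\frac12\,q\bigl(s^{-1}\Id-(C^\mu)^{-1},\mu\bigr)\\
&+\Bigl\langle C^\mu(0)^{-1}c^\mu,\ \bar v^\mu-\frac{c^\mu}2\Bigr\rangle ,
\end{split}
\end{equation}
and let $\Gamma=\Gamma^{\sigma^2}$.
\end{definition}

The functional $\Gamma$ is the one in \cite{FMnote}. Indeed, put $\tilde A^\mu=\tilde K^\mu(\sigma^2\Id+\tilde K^\mu)^{-1}=\Id-\sigma^2(C^\mu)^{-1}$. Substituting in \eqref{eqGamma} gives $\Gamma=\Gamma_1+\Gamma_2$, where
\begin{align}
\Gamma_1(\mu)&=-\frac1{4\pi}\int_{-\pi}^\pi\log\det\bigl(\Id+\sigma^{-2}\tilde K^\mu(\omega)\bigr)\,d\omega,\label{eqGone}\\
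\Gamma_2(\mu)&=\frac1{2\sigma^2}\Bigl(q(\tilde A^\mu,\mu)
+\bigl\langle c^\mu,(\tilde A^\mu(0)-\Id)c^\mu\bigr\rangle
+2\bigl\langle\bar v^\mu,(\Id-\tilde A^\mu(0))c^\mu\bigr\rangle\Bigr).\label{eqGtwo}
\end{align}
Since $\tilde A^\mu(-\omega)$ is the transpose of $\tilde A^\mu(\omega)$, the trace in $q(\tilde A^\mu,\mu)$ is the double contraction $\tilde A^\mu(-\omega):\tilde v^\mu(d\omega)$ written there.

The log-density is a discrete version of \eqref{eqGamma}, on the frequencies $\Omega_n=\{2\pi k/N:k\in V_n\}$.

\begin{proposition}\label{propRN}
For $u\in\T^{V_n}$ write $\mu_n=\hat\mu_n(u)$, $c_n=c^{\mu_n}$ and $C_n=C^{\mu_n}_{[n]}$. The measure $\tilde v^{\mu_n}$ is carried by $\Omega_n$, and
\begin{equation}\label{eqspec}
\sigma^2\Id\leq C_n(\omega)\leq\rho\,\Id\qquad\text{for }\omega\in\Omega_n.
\end{equation}
For every $s>0$ we have $dQ^{V_n}/dP_s^{\otimes V_n}=\exp(NF^s_n)$, where
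\begin{equation}\label{eqF}
\begin{split}
F^s_n(u)={}&-\frac1{2N}\sum_{\omega\in\Omega_n}\log\det\frac{C_n(\omega)}s
+\frac12\,q\bigl(s^{-1}\Id-C_n^{-1},\mu_n\bigr)\\
&+\Bigl\langle C_n(0)^{-1}c_n,\ \bar v^{\mu_n}-\frac{c_n}2\Bigr\rangle .
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
Let $g_\Sigma$ be the centred Gaussian density on $\R^{NT}$ with covariance $\Sigma$, and put
\[
G^j_t(u)=\sum_{i\in V_n}J^n_{ji}f(u^i_{t-1})+\theta_j-\bar\theta .
\]
Equation \eqref{eqU} reads $v^j_t=G^j_t+B^j_{t-1}$, and $G^j_t$ involves the potentials at time $t-1$ only. Condition on the weights and the $\theta_j$, and multiply the transition densities for $t=1,\dots,T$. We find that $(u_0,v)$ has conditional density $g_{\sigma^2\Id}(v-G(u))$ with respect to $\mu_I^{\otimes V_n}(du_0)\,dv$.

We now integrate this density over the weights and the $\theta_j$, with its argument $u$ held fixed. The vector $G(u)$ is then Gaussian, with mean $\mathbf c=(c_n,\dots,c_n)$ and, for $j,k\in V_n$,
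\begin{align*}
\cov\bigl(G^j_t(u),G^{j+k}_{t'}(u)\bigr)
&=\theta^2\mathbf 1_{\{k=0\}}+\sum_{l\in V_n}\Lambda(k,l)\,\frac1N\sum_{i\in V_n}f(u^i_{t-1})f(u^{i+l}_{t'-1})\\
&=\theta^2\mathbf 1_{\{k=0\}}+\sum_{l\in V_n}\Lambda(k,l)M^{\mu_n,l}_{tt'} .
\end{align*}
Let $\mathbf C=\sigma^2\Id+\cov(G(u))$. Convolving the two Gaussian laws gives $\E[g_{\sigma^2\Id}(v-G(u))]=g_{\mathbf C}(v-\mathbf c)$. The density of $P_s^{\otimes V_n}$ is $g_{s\Id}(v)$, so $dQ^{V_n}/dP_s^{\otimes V_n}=\exp(NF_n^s)$ with
\begin{equation}\label{eqFreal}
F^s_n(u)=-\frac1{2N}\log\det\frac{\mathbf C}s+\frac{\|v\|^2}{2Ns}
-\frac1{2N}\bigl\langle v-\mathbf c,\mathbf C^{-1}(v-\mathbf c)\bigr\rangle .
\end{equation}

The matrix $\mathbf C$ is block circulant. For $\omega\in\Omega_n$ and $\xi\in\mathbb C^T$, it maps $(e^{-\ii j\omega}\xi)_j$ to $(e^{-\ii j\omega}C_n(\omega)\xi)_j$. It is thus unitarily equivalent to the direct sum of the $C_n(\omega)$, $\omega\in\Omega_n$. Since $\mathbf C\geq\sigma^2\Id$, this and lemma \ref{lemC} give \eqref{eqspec}.

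Write $v^j=\sum_{\omega\in\Omega_n}e^{-\ii j\omega}\xi_\omega$. Then $\xi_0=\bar v^{\mu_n}$ and $\frac1N\sum_jv^j(v^{j+k})^*=\sum_\omega e^{\ii k\omega}\xi_\omega\xi_\omega^*$. Hence $\tilde v^{\mu_n}=2\pi\sum_\omega\xi_\omega\xi_\omega^*\,\delta_\omega$, and
\[
\frac1N\langle v,\mathbf C^{-1}v\rangle=\sum_{\omega\in\Omega_n}\xi_\omega^*C_n(\omega)^{-1}\xi_\omega=q(C_n^{-1},\mu_n).
\]
Also $\|v\|^2/N=q(\Id,\mu_n)$, and every block of the vector $\mathbf C^{-1}\mathbf c$ equals $C_n(0)^{-1}c_n$. Expanding \eqref{eqFreal} yields \eqref{eqF}.
\end{proof}

We now choose one variance on each side of the interval $[\sigma^2,\rho]$:
\[
a=\sigma^2/2,\qquad b=2\rho .
\]

\begin{proposition}\label{proptwo}
\textup{(i)} There is a constant $\kappa$ such that $F^b_n(u)\leq\kappa$ for all $n$ and $u$.

\textup{(ii)} Let $\mu\in\Etwo$ and $\eps>0$. There are $r_0>0$ and $n_0$ such that, whenever $n\geq n_0$ and $\hat\mu_n(u)\in O(\mu,r_0)$,
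\[
F^a_n(u)\geq\Gamma^a(\mu)-\eps\qquad\text{and}\qquad F^b_n(u)\leq\Gamma^b(\mu)+\eps .
\]
\end{proposition}

\begin{proof}
Let $(s,\eta)$ be either $(a,1)$ or $(b,-1)$. In both cases
\begin{equation}\label{eqsign}
\eta\,(s^{-1}\Id-C^{-1})\geq\frac1{2\rho}\,\Id\qquad\text{whenever }\sigma^2\Id\leq C\leq\rho\,\Id .
\end{equation}
By \eqref{eqspec}, the first term of \eqref{eqF} is bounded uniformly in $n$ and $u$. The third is at most a constant times $1+\sqrt{m(\mu_n)}$ in absolute value. So there are constants $\kappa_0$ and $\kappa$, independent of $n$ and $u$, such that
\begin{equation}\label{eqcoercive}
\eta F^s_n(u)\geq\frac{m(\mu_n)}{4\rho}-\kappa_0\Bigl(1+\sqrt{m(\mu_n)}\Bigr)\geq\frac{m(\mu_n)}{8\rho}-\kappa .
\end{equation}
Taking $(s,\eta)=(b,-1)$ proves (i).

Suppose that (ii) fails. Then, for one of the two pairs $(s,\eta)$ and along a subsequence of integers $n$, there are $u_{(n)}\in\T^{V_n}$ with
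\[
\mu_n=\hat\mu_n(u_{(n)})\to\mu,\qquad \eta F^s_n(u_{(n)})<\eta\Gamma^s(\mu)-\eps .
\]
By \eqref{eqcoercive} the sequence $m(\mu_n)$ is bounded, so lemmas \ref{lemC} and \ref{lemFatou} both apply along this subsequence. We compare \eqref{eqF} with \eqref{eqGamma} term by term, using the uniform continuity of $\log\det C$ and of $C^{-1}$ on $\{\sigma^2\Id\leq C\leq\rho\,\Id\}$.

The first term of \eqref{eqF} is, up to $o(1)$, a Riemann sum for the first term of \eqref{eqGamma}, and converges to it. The third term converges to the third term of \eqref{eqGamma}, because $c_n\to c^\mu$, $C_n(0)\to C^\mu(0)$ and $\bar v^{\mu_n}\to\bar v^\mu$. For the second, put $D=\eta(s^{-1}\Id-(C^\mu)^{-1})$. By \eqref{eqqbound},
\[
\eta\,q(s^{-1}\Id-C_n^{-1},\mu_n)=q(D,\mu_n)+o(1).
\]
By \eqref{eqsign} we have $D\geq0$, so lemma \ref{lemFatou} gives $\liminf q(D,\mu_n)\geq q(D,\mu)$. Altogether $\liminf\eta F^s_n(u_{(n)})\geq\eta\Gamma^s(\mu)$, a contradiction.
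\end{proof}

\section{The large deviation principle}

The two reference variances lead to the same rate function, by the following lemma.

\begin{lemma}\label{lementropy}
If $\mu\in\MS\setminus\Etwo$, then $I_s(\mu)=\infty$ for all $s>0$. If $\mu\in\Etwo$, then $I_s(\mu)-\Gamma^s(\mu)\in\R\cup\{+\infty\}$ does not depend on $s$.
\end{lemma}

\begin{proof}
Apply the entropy inequality $\int h\,d\alpha\leq I^{(2)}(\alpha,\beta)+\log\int e^h\,d\beta$ with $\alpha=\mu^{V_n}$, $\beta=P_s^{\otimes V_n}$ and $h=\frac1{4s}\sum_{j\in V_n}\min(\|v^j\|^2,L)$. Here $\int e^h\,d\beta\leq2^{NT/2}$. Dividing by $N$ and letting $n$, then $L$, tend to infinity, we get $m(\mu)/(4s)\leq I_s(\mu)+\frac T2\log2$. This proves the first claim.

Now let $\mu\in\Etwo$. The laws $P$ and $P_s$ are equivalent, and
\[
\log\frac{dP}{dP_s}(u^j)=\frac T2\log\frac s{\sigma^2}+\frac12\Bigl(\frac1s-\frac1{\sigma^2}\Bigr)\|v^j\|^2
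\]
is $\mu$-integrable, with mean $\Delta=\frac T2\log(s/\sigma^2)+\frac12(s^{-1}-\sigma^{-2})\,m(\mu)$. Therefore
\[
I^{(2)}(\mu^{V_n},P_s^{\otimes V_n})=I^{(2)}(\mu^{V_n},P^{\otimes V_n})+N\Delta,
\]
and $I_s(\mu)=I_{\sigma^2}(\mu)+\Delta$. On the other hand, \eqref{eqGamma} shows that $\Gamma^s(\mu)=\Gamma(\mu)+\Delta$.
\end{proof}

In particular $\Gamma(\mu)$ is defined and finite whenever $I^{(3)}(\mu,P^\Z)<\infty$.

\begin{definition}\label{defH}
For $\mu\in\MS$, let $H(\mu)=I^{(3)}(\mu,P^\Z)-\Gamma(\mu)$ if $I^{(3)}(\mu,P^\Z)<\infty$, and $H(\mu)=+\infty$ otherwise. Here $\Gamma=\Gamma_1+\Gamma_2$ is given by \eqref{eqGone} and \eqref{eqGtwo}.
\end{definition}

\begin{theorem}[Faugeras and MacLaurin]\label{thmLDP}
Under the assumptions of section \ref{secframe}, the sequence $(\Pi^n)$ satisfies the large deviation principle on $\MS$, at speed $N=2n+1$, with good rate function $H$.
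\end{theorem}

\begin{proof}
We check the two conditions of fact \ref{factlocal}. By facts \ref{factiid} and \ref{factlocal}, each sequence $(R^n_s)$ is exponentially tight and satisfies \eqref{eqlocal} with the function $I_s$.

Proposition \ref{proptwo}(i) gives $\Pi^n\leq e^{\kappa N}R^n_b$, so $(\Pi^n)$ is exponentially tight. The same inequality proves \eqref{eqlocal} for $\Pi^n$ and $H$ at every $\mu\notin\Etwo$, because there $I_b(\mu)=H(\mu)=\infty$ by lemma \ref{lementropy}.

Let $\mu\in\Etwo$ and $\eps>0$. By propositions \ref{propRN} and \ref{proptwo}(ii), for $r\leq r_0$ and $n\geq n_0$,
\[
e^{N(\Gamma^a(\mu)-\eps)}R^n_a(O(\mu,r))\ \leq\ \Pi^n(O(\mu,r))\ \leq\ e^{N(\Gamma^b(\mu)+\eps)}R^n_b(O(\mu,r)).
\]
Take logarithms, divide by $N$, and let $n\to\infty$, $r\to0$ and $\eps\to0$, in this order. Both limits in \eqref{eqlocal} for $\Pi^n$ then lie between $\Gamma^a(\mu)-I_a(\mu)$ and $\Gamma^b(\mu)-I_b(\mu)$. By lemma \ref{lementropy}, these two quantities are equal to $-H(\mu)$.
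\end{proof}

\begin{remark}
In \cite{FMnote}, $\Gamma(\mu)$ is first introduced as a limit of functionals $\Gamma_{[n]}(\mu)$, and then identified with the sum of \eqref{eqGone} and \eqref{eqGtwo}. Our proof does not use this identification, but it too follows from lemmas \ref{lemC} and \ref{lemFatou}.

For $\mu\in\Etwo$, the number $\Gamma_{[n]}(\mu)$ is the $\mu^{V_n}$-mean of the right-hand side of \eqref{eqF}, with $s=\sigma^2$ and with $(c^\mu,C^\mu_{[n]})$ in place of $(c_n,C_n)$. Taking this mean replaces $\mu_n$ by $\nu_n=\int\hat\mu_n(u)\,\mu^{V_n}(du)$. We have $\bar v^{\nu_n}=\bar v^\mu$ and $m(\nu_n)=m(\mu)$. Also $\nu_n\to\mu$, since their marginals on any fixed window differ by $O(1/N)$ in total variation. Apply lemma \ref{lemFatou} to the nonnegative functions $\tilde A^\mu$ and $\Id-\tilde A^\mu$. The two values of $q$ add up to the constant $m(\mu)$, so $q(\tilde A^\mu,\nu_n)\to q(\tilde A^\mu,\mu)$. Together with \eqref{eqqbound} and the uniform convergence $C^\mu_{[n]}\to C^\mu$, this gives $\Gamma_{[n]}(\mu)\to\Gamma(\mu)$.
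\end{remark}

\end{document}
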